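# Minimax deviation bounds for heavy-tailed mean estimation under Gaussian differential privacy

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, the smallest confidence radius that an $\epsilon$-Gaussian differentially private estimator can guarantee for a heavy-tailed mean. Take $n$ observations in $\mathbb R^d$ with $q\ge2$ moments, unit scale and effective rank $r$, of which a fraction $\eta$ may be corrupted. At confidence $1-e^{-z}$ the radius is
$$\sqrt{\frac{r+z}{n}}+\Big(\frac{\sqrt{rd}+\sqrt z}{\epsilon n}+\eta\Big)^{1-1/q},$$
provided that it is below a small constant and the sample is large enough to locate the mean. A single estimator attains this radius for all $z$ and $\eta$. At high confidence it improves by polynomial factors on the bounds for the private Huber estimator and for purely private estimators. The main tool is a rejection step that turns a robust private estimator with constant success probability into one with optimal tails. When $q=2$, the estimator can be computed from logarithmically many convex programs.

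*Keywords:* Deviation bound; Gaussian differential privacy; heavy-tailed distribution; mean estimation; minimax rate

## 1. Introduction

Let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\mathbb R^d$ whose mean $\mu$ is to be estimated. For $q\ge2$, $1\le r\le d$ and $R\ge\sigma>0$, let $\mathcal P=\mathcal P_q(\sigma,r,R)$ be the class of distributions with $\|\mu\|\le R$ and
$$\sup_{\|u\|=1}\mathbb E|\langle x-\mu,u\rangle|^q\le\sigma^q,\qquad \mathbb E\|x-\mu\|^q\le\sigma^q r^{q/2}. \tag{1}$$
The choice $r=d$ gives the usual directional moment class, and $r=1$ gives the norm moment class. If $x$ has covariance $\Sigma$ and its projections have bounded standardized $q$-th moments, one can take $\sigma^2\asymp\|\Sigma\|$ and let $r$ be the effective rank $\operatorname{tr}(\Sigma)/\|\Sigma\|$. Without privacy, heavy tails do not change the order of the error: the optimal radius at confidence $1-e^{-z}$ is $\sigma\sqrt{(r+z)/n}$, as for Gaussian data [8, 23].

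Under differential privacy the number of moments matters. For fixed $z$ and $r\in\{1,d\}$, the additional error is known up to logarithmic factors [1, 4, 18, 22, 24]. Its dependence on $z$ is less well understood. Under $\epsilon$-Gaussian differential privacy (GDP) [13], the best bounds known to us have the form
$$\sigma\sqrt{(r+z)/n}+\sigma(\Gamma/n)^{1-1/q}$$
and come from two sources.

Yu, Ren and Zhou [27] run noisy gradient descent on the Huber loss. With the best robustification parameter, their Corollary 3.1 and Lemma 2.2 give
$$\Gamma_{\rm Huber}=\sqrt r\,z+\sqrt{r(d+z)\log n}\,/\epsilon. \tag{2}$$
Here the confidence level is multiplied by a power of the rank.

Alternatively, a purely $\epsilon$-private estimator is $O(\epsilon)$-GDP. The estimators in [1, 15, 18] give, at best and up to logarithms,
$$\Gamma_{\rm pure}=(d+z)/\epsilon. \tag{3}$$
For $\epsilon\le1$, packing arguments as in [4] show that pure privacy allows nothing better.

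This paper shows that the correct quantity is
$$\Gamma=(\sqrt{rd}+\sqrt z)/\epsilon .$$
In particular, the cost of privacy does not grow until the failure probability falls below $e^{-rd}$. There are three contributions.

(a) *The minimax deviation rate.* Theorems 3.5 and 3.7 give upper and lower bounds that match up to constants depending only on $q$. They also cover adversarial corruption. The estimator depends neither on $z$ nor on the corruption level.

(b) *Confidence amplification under GDP.* Theorem 3.3 starts from a GDP estimator that succeeds with probability $3/4$. It lowers the failure probability to $e^{-z}$, for all $z$ at once, at the price of $O(\sqrt z/\epsilon)$ additional outliers and a factor of six in $\epsilon$.

(c) *Computation under finite variance.* For $q=2$, Theorem 3.6 attains the optimal rate by convex programming.

Our estimators require $(\sigma,r,R)$ to be known, and the one for $q>2$ is not computationally efficient. The constants are not optimized, and we report no simulations. We do not treat the confidence intervals of [27].

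**Other related literature.** High-probability bounds for clipped means under concentrated privacy appear in [26, 28]. The bound of [26] concerns elliptical data with $z\lesssim d$ and has corruption error $\sqrt{d\eta}$. Robust estimation under approximate privacy is studied in [21].

Several of our tools have precedents. Smoothing over directions and the PAC-Bayesian argument are from [9]. Strongly convex potentials were used to stabilize robust estimators in [2, 19], and private iteration over shrinking balls was used in [5]. Repeating a private algorithm until a test accepts was studied in [20], and under Rényi privacy in [25]. Scores that count changed observations underlie the reductions from robustness to privacy in [3, 16]. The reverse implication, from high-confidence privacy to robustness, is in [14].

Section 2 constructs non-private updates that are robust and have small sensitivity. Section 3 develops the amplification step and states the main theorems. The longer proofs are in the Appendix.

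NOTATION. We write $\|\cdot\|$ for the Euclidean or operator norm, $y^{\otimes2}=yy^{\rm T}$, and $\rho[f]=\int f\,d\rho$. Huber's score is $\psi_\tau(s)=\operatorname{sign}(s)\min(|s|,\tau)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For datasets $X,Y\in(\mathbb R^d)^n$, $d_H(X,Y)$ is the number of entries in which they differ, and $P_X$ is the empirical distribution. The sensitivity of a statistic is its largest change in norm over neighbors, that is, over pairs with $d_H=1$. The constants $c,C$ and those in $\lesssim$ depend only on $q$. Except in the statements of Theorems 3.5–3.7 and the remarks after them, we rescale so that $\sigma=1$.

## 2. Robust updates with small sensitivity

Suppose that a point $\theta$ is within distance $\alpha$ of $\mu$. We want a correction $D_\alpha(X,\theta)$ that moves it closer. Call a dataset $Y$ *$\alpha$-contracting at $\mu$* if
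$$\|\theta+D_\alpha(Y,\theta)-\mu\|\le\alpha/4\quad\text{whenever }\|\theta-\mu\|\le\alpha .$$
For privacy we also require, for a constant $H$, every $\theta$ and all datasets, that
$$\|D_\alpha\|\le\alpha,\qquad \operatorname{sens}\{D_\alpha(\cdot,\theta)\}\le\frac{12H\alpha}{n}\beta(\alpha),\qquad \beta(\alpha)=\max\Big\{1,\frac{\sqrt r}{\alpha},\frac{\sqrt r}{\alpha^{q/(q-1)}}\Big\}. \tag{4}$$

We define two such updates for $\alpha\le1$, both with robustification parameter $\tau=H\alpha^{-1/(q-1)}$. For $\alpha>1$ we set $D_\alpha(X,\theta)=\alpha D_1(X/\alpha,\theta/\alpha)$, where $D_1$ is computed with $\max(1,r/\alpha^2)$ in place of $r$. The vector $x/\alpha$ satisfies (1) with this smaller rank. It therefore suffices to prove the two propositions below for $\alpha\le1$.

### 2.1. A directional Huber update

Let $\gamma_v=\mathcal N(v,\mathbf I/r)$, and let $\mathcal K$ be the set of all mixtures of $\{\gamma_v:\|v\|\le1\}$. Every $\rho\in\mathcal K$ has mean $m(\rho)$ in the unit ball and satisfies $\mathrm{KL}(\rho\|\gamma_0)\le r/2$. Define
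$$F(u)=\frac1n\sum_{i=1}^n\psi_\tau(\langle x_i-\theta,u\rangle),\qquad 
\mathcal J(\rho)=\rho[F]-\frac\alpha2\|m(\rho)\|^2-\frac{\alpha}{32r}\mathrm{KL}(\rho\|\gamma_0),$$
and
$$D_\alpha(X,\theta)=\alpha\, m(\hat\rho),\qquad \hat\rho=\operatorname*{argmax}_{\rho\in\mathcal K}\mathcal J(\rho). \tag{5}$$
The maximizer exists because the mixing measures form a weakly compact set on which $\mathcal J$ is upper semicontinuous. It is unique by strict concavity.

**Proposition 2.1.** *With $H=1500q$, the update (5) is continuous in $(X,\theta)$ and satisfies (4). Let $X$ be an i.i.d. sample satisfying (1), put $a=\min(\alpha,1)$, and assume $r\le na^2/H^2$. Then, with probability at least $1-2e^{-na^2/H^2}$, every $Y$ with $d_H(X,Y)\le na^{q/(q-1)}/H^2$ is $\alpha$-contracting at $\mu$.*

### 2.2. A reweighting update under finite variance

This subsection assumes $q=2$ and is needed only for Theorem 3.6. For $\Lambda\ge1$ let
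$$\mathcal C_\Lambda=\{A:0\preceq A\preceq\Lambda\mathbf I,\ \operatorname{tr}A\le\Lambda r\}.$$
In the spirit of the minimum distance functionals of [29], define
$$V_\Lambda(P,\theta)=\inf\{\mathrm{TV}(P,Q): Q\text{ has mean }\theta\text{ and covariance in }\mathcal C_\Lambda\}.$$
For $P=\sum_ip_i\delta_{y_i}$ this is a semidefinite program. It minimizes $s=\sum_i p_i(1-w_i)$ over weights $w_i\in[0,1]$ and matrices $B$, subject to
$$b=\sum_ip_iw_i(y_i-\theta),\qquad\begin{pmatrix}s&b^{\rm T}\\ b&B\end{pmatrix}\succeq0,\qquad B+\sum_ip_iw_i(y_i-\theta)^{\otimes2}\in\mathcal C_\Lambda. \tag{6}$$
Indeed, given $Q$, take $w=d(P\wedge Q)/dP$ and let $B$ be the second moment of $Q-P\wedge Q$ about $\theta$. Conversely, given $(w,B)$, add to $\sum_i p_iw_i\delta_{y_i}$ a mass $s$ at $\theta-b/s$, or nothing if $s=0$. The feasible set is compact, so the infimum is attained.

To define the update *at level $\Lambda$*, put $y_i=x_i-\theta$ and
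$$U=\operatorname*{argmax}_{A\succ0}\Big\{\frac{\tau^2}n\sum_{i=1}^n\log\Big(1+\frac{y_i^{\rm T}Ay_i}{\tau^2}\Big)-4\Lambda\operatorname{tr}A+\frac{4\Lambda}r\log\det A\Big\}. \tag{7}$$
The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. Let $w(y)=(1+y^{\rm T}Uy/\tau^2)^{-1}$. Then $D_\alpha(X,\theta)$ is the projection of $n^{-1}\sum_iw(y_i)y_i$ onto the centered ball of radius $\alpha$.

**Proposition 2.2.** *With $H=48\Lambda$, this update satisfies (4). A dataset $Y$ is $\alpha$-contracting at every point $\mu$ for which $V_\Lambda(P_Y,\mu)\le\min(\alpha,1)^2/H^2$.*

The next lemma collects the properties of $V_\Lambda$ that we use. Let $P_Y^\circ$ be the empirical distribution of the $n^2$ differences $y_i-y_j$.

**Lemma 2.3.** *For every dataset $Y$ and all $\theta,\theta'$, the following hold.*

(i) *$V_{\Lambda+1}(P_Y,\theta')\le V_\Lambda(P_Y,\theta)+\|\theta-\theta'\|^2$.*

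(ii) *If $s=V_\Lambda(P_Y,\theta)+V_\Lambda(P_Y,\theta')\le1/2$, then $\|\theta-\theta'\|\le4\sqrt{\Lambda s}$.*

(iii) *The number $k_Y=V_{2\Lambda}(P_Y^\circ,0)$ is at most $2V_\Lambda(P_Y,\theta)$. If $k_Y\le1/8$, then $V_{16\Lambda}(P_Y,\mu')\le4k_Y$ for some $\mu'$.*

(iv) *If $X$ is an i.i.d. sample satisfying (1) and $z>0$, then $V_{41}(P_X,\mu)\le2520(r+z)/n$ with probability at least $1-2e^{-z}$.*

## 3. Private mean estimation at every confidence level

### 3.1. Gaussian differential privacy and conditioning

A mechanism $M$ is $\epsilon$-GDP if, for all neighbors $X,X'$ and all measurable $A$,
$$\mathbb P\{M(X)\in A\}\le\Phi\big(\Phi^{-1}(\mathbb P\{M(X')\in A\})+\epsilon\big). \tag{8}$$
The right side is concave in the probability, so (8) extends to randomized tests and agrees with the definition in [13]. Iterating (8) gives the same inequality with $k\epsilon$ when $d_H(X,X')\le k$. We use the following facts from [13].

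- Adding $\mathcal N(0,s^2\mathbf I)$ noise to a statistic of sensitivity $\Delta$ is $(\Delta/s)$-GDP.
- An adaptive composition of $\epsilon_j$-GDP mechanisms is $(\sum_j\epsilon_j^2)^{1/2}$-GDP, and post-processing preserves GDP.
- An $\epsilon$-GDP mechanism satisfies $\mathrm{KL}(M(X)\|M(X'))\le\epsilon^2/2$ for neighbors.

We also need that conditioning on a likely event costs only a constant factor.

**Lemma 3.1.** *Let $M$ be $\epsilon$-GDP, and let $E$ be a set with $\mathbb P\{M(X)\in E\}\ge1/2$ for every $X$. Then sampling from the law of $M(X)$ conditioned on $E$ is $4\epsilon$-GDP.*

**Proof.** Fix a set $A$ and neighbors $X,X'$. Write the probabilities of $A\cap E$ and $E\setminus A$ as $\Phi(s),\Phi(t)$ under $X$, and as $\Phi(s'),\Phi(t')$ under $X'$. If one of these vanishes, so does its counterpart, and the claim is trivial. Otherwise $|s-s'|\le\epsilon$ and $|t-t'|\le\epsilon$. We must show that $|f(s,t)-f(s',t')|\le4\epsilon$, where
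$$f(s,t)=\Phi^{-1}\Big(\frac{\Phi(s)}{\Phi(s)+\Phi(t)}\Big).$$

The function $\iota=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at both ends. With $a=\Phi(s)$, $Z=\Phi(s)+\Phi(t)$ and $p=a/Z$,
$$\partial_sf=\frac{\iota(a)(1-p)}{Z\,\iota(p)}.$$
If $Z\le1$, then $p\ge a$, and concavity gives $\iota(p)\ge\iota(a)(1-p)$. If $Z>1$, it gives $\iota(p)\ge\iota(a)/Z$. Hence $0\le\partial_sf\le2$ wherever $Z\ge1/2$. Since $f(t,s)=-f(s,t)$, also $|\partial_tf|\le2$ there.

Join $(s,t)$ to $(s',t')$ by two segments through $(s\vee s',t\vee t')$. This path has $\ell_1$-length at most $2\epsilon$, and $Z\ge1/2$ along it. □

### 3.2. From constant to high confidence

**Proposition 3.2.** *Let $M$ be $\epsilon_0$-GDP. Let $G(X,\theta)$ be a measurable score with sensitivity at most $\Delta$ for each $\theta$, such that*
$$\mathbb P\{G(X,M(X))\le0\}\ge3/4\quad\text{for every dataset }X. \tag{9}$$
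*Draw $\theta\sim M(X)$ and $g\sim\mathcal N(0,1)$ independently, repeat until $\epsilon_0G(X,\theta)/\Delta+g\le1$, and release only the last $\theta$, denoted by $M^\sharp(X)$. Then $M^\sharp$ is $6\epsilon_0$-GDP and uses at most two rounds on average. For all $X$ and $z>0$,*
$$\mathbb P\big\{G(X,M^\sharp(X))>\Delta(1+\sqrt{2z})/\epsilon_0\big\}\le e^{-z}.$$

**Proof.** The pair $(\theta,\epsilon_0G(X,\theta)/\Delta+g)$ is $\sqrt2\epsilon_0$-GDP. On every dataset it is accepted with probability at least $\frac34\Phi(1)>\frac12$. By Lemma 3.1, $M^\sharp$ is $4\sqrt2\epsilon_0$-GDP. The probability in the last display is at most $2\Phi(-\sqrt{2z})\le e^{-z}$. □

The difficulty is that privacy needs (9) for every dataset, including those that look like no sample from the model. We deal with this by comparing the score of $\theta$ with a benchmark that depends on the dataset and itself has sensitivity one.

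Let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\omega(n)=\infty$. For an integer $k\ge0$, call $X$ *$k$-anchored at $\mu$* if
$$\mathbb P\big\{\|M(Y)-\mu\|\le\omega(k+d_H(X,Y))\big\}\ge3/4\quad\text{for every dataset }Y. \tag{10}$$

**Theorem 3.3.** *Let $M$ be an $\mathbb R^d$-valued $\epsilon_0$-GDP mechanism whose law is weakly continuous in the data. There is a $6\epsilon_0$-GDP mechanism $M^\sharp$, depending only on $(M,\omega,\epsilon_0)$, with the following property. Whenever $X$ is $k$-anchored at $\mu$ and $z>0$,*
$$\mathbb P\Big\{\|M^\sharp(X)-\mu\|>3\,\omega\Big(k+\frac{2(1+\sqrt{2z})}{\epsilon_0}\Big)\Big\}\le e^{-z}.$$

**Proof.** Let $K(X)$ be the least $k$ such that $X$ is $k$-anchored at some point. Let $S(X,\theta)$ be the least $k$ such that (10) holds with $\theta$ in place of $\mu$ and $2\omega$ in place of $\omega$. Both are at most $n$. Both have sensitivity at most one, by the triangle inequality for $d_H$.

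Both are also measurable. Condition (10) is the intersection, over index sets $\mathcal I$ and replacement values on $\mathcal I$, of the corresponding conditions with radius $\omega(k+|\mathcal I|)$. Each of these is closed in $(X,\mu)$ by the portmanteau theorem, and the projection of a closed set is $\sigma$-compact.

Let $X$ be $K(X)$-anchored at $\mu'$. Every $\theta$ with $\|\theta-\mu'\|\le\omega(K(X))$ has $S(X,\theta)\le K(X)$. Taking $Y=X$ in (10) shows that $M(X)$ is such a point with probability at least $3/4$. So $G=S-K$ satisfies (9) with $\Delta=2$, and we let $M^\sharp$ be the mechanism of Proposition 3.2.

Now let $X$ be $k$-anchored at $\mu$, so that $K(X)\le k$. With probability at least $1-e^{-z}$, the output $\theta$ satisfies $S(X,\theta)\le k':=k+2(1+\sqrt{2z})/\epsilon_0$. In that case the ball of radius $2\omega(k')$ about $\theta$ and the ball of radius $\omega(k)$ about $\mu$ each have mass at least $3/4$ under the law of $M(X)$. They therefore intersect. □

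### 3.3. The private estimator: Upper and lower bounds

We first build a robust estimator with constant success probability. For a large constant $C_1$, put
$$\alpha_0=\Big(\frac{C_1\sqrt{rd}}{\epsilon n}\Big)^{1-1/q},\qquad\alpha_j=2^j\alpha_0,\qquad T=\min\{j\ge0:\alpha_j\ge R+H\sqrt r\}.$$
Let $t_j=\sqrt d+2\sqrt{\log(4+4\min\{j,T-j\})}$. Starting from $\theta_T=0$, compute
$$\theta_{j-1}=\theta_j+D_{\alpha_j}(Y,\theta_j)+\frac{\alpha_j}{4t_j}g_j,\qquad j=T,\dots,0, \tag{11}$$
with independent $g_j\sim\mathcal N(0,\mathbf I)$, and set $M(Y)=\theta_{-1}$. With $L=\log(eR/\sigma)$, our condition for locating the mean is
$$n\ge C\Big\{\frac{\sqrt{L(d+\log L)}}{\epsilon}+\log L\Big\}. \tag{12}$$

**Proposition 3.4.** *Assume (4), (12) and $\alpha_0\le1$, with $C_1$ and $C$ large enough in terms of $H$. Then $M$ is $(\epsilon/6)$-GDP. Moreover, let $\|\mu\|\le R+H\sqrt r$ and $a\in[\alpha_0,1]$. If $Y$ is $\alpha_j$-contracting at $\mu$ for every $j\le T$ with $\alpha_j\ge a$, then $\mathbb P\{\|M(Y)-\mu\|\le4a\}\ge3/4$.*

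**Proof.** Step $j$ is $\epsilon_j$-GDP with $\epsilon_j=48Ht_j\beta(\alpha_j)/n$. If $\alpha_j\le\sqrt r$, then
$$\beta(\alpha_j)\le2^{-j}\sqrt r\,\alpha_0^{-q/(q-1)}=\frac{2^{-j}\epsilon n}{C_1\sqrt d},\qquad t_j^2\le2d+8\log(4+4j).$$
These steps contribute $O(H^2\epsilon^2/C_1^2)$ to $\sum_j\epsilon_j^2$. The other steps are those with the largest indices, and there are at most $\log_2(R+H)+2\lesssim L$ of them. For these, $\beta(\alpha_j)=1$ and $t_j^2\lesssim d+\log L$. Thus (12) gives $\sum_j\epsilon_j^2\le\epsilon^2/36$.

By Gaussian concentration, $\|g_j\|\le t_j$ for all $j$ with probability at least $1-2\sum_{i\ge1}(4i)^{-2}>3/4$. Work on this event. If $\alpha_j\ge a$ and $\|\theta_j-\mu\|\le\alpha_j$, then $\|\theta_{j-1}-\mu\|\le\alpha_j/2$. Let $i$ be the least index with $\alpha_i\ge a$. Induction from $j=T$ gives $\|\theta_{i-1}-\mu\|\le\alpha_i/2$. The remaining steps move the iterate by at most $\frac54\sum_{j<i}\alpha_j\le\frac54\alpha_i$. Since $\alpha_i<2a$, the final error is at most $4a$. □

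Our estimator $\hat\mu=M^\sharp$ is (11) followed by the rejection step. It is applied to an *$\eta$-corrupted sample* $Y$. This means that an adversary who sees the i.i.d. sample $X$ replaces at most $\eta n$ entries, where $\eta n$ is an integer. The uncorrupted case is $\eta=0$. Write
$$\mathcal R(z,\eta)=\sqrt{\frac{r+z}n}+\Big(\frac{\sqrt{rd}+\sqrt z}{\epsilon n}+\eta\Big)^{1-1/q}.$$

**Theorem 3.5.** *For each $q\ge2$ there are constants $c,C>0$ with the following property. Let $\epsilon>0$ and assume (12). There is an $\epsilon$-GDP estimator $\hat\mu$, depending only on $(n,d,q,\sigma,r,R,\epsilon)$, such that*
$$\mathbb P\big\{\|\hat\mu(Y)-\mu\|>C\sigma\,\mathcal R(z,\eta)\big\}\le e^{-z}$$
*for every distribution in $\mathcal P$, all $z\ge1$ and $\eta\ge0$ with $\mathcal R(z,\eta)\le c$, and every $\eta$-corrupted sample $Y$.*

The score in Theorem 3.3 is not explicit. Under finite variance it can be replaced by the value of a semidefinite program.

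**Theorem 3.6.** *For $q=2$, the estimator in Theorem 3.5 can be chosen so that it is computed from an expected number $O(L+\log(\epsilon n))$ of Gaussian draws and convex programs of the forms (6) and (7), each of size polynomial in $n$ and $d$.*

No term of $\mathcal R$ can be improved.

**Theorem 3.7.** *For each $q\ge2$ there is $c>0$ with the following property. Let $z\ge4$ and $\mathcal R(z,\eta)\le c$. For every $\epsilon$-GDP estimator $\tilde\mu$ there are a distribution in $\mathcal P$ and an $\eta$-corruption such that*
$$\mathbb P\big\{\|\tilde\mu(Y)-\mu\|\ge c\sigma\,\mathcal R(z,\eta)\big\}>e^{-z}.$$

**Remark 1.** Compared with (2), Theorem 3.5 removes the term $\sqrt r\,z$ and the factor $\sqrt{\log n}$, and it replaces $\sqrt{rz}/\epsilon$ by $\sqrt z/\epsilon$. It can improve on (2) and (3) at the same time. Take $q=2$ and $\eta=0$.

- If $r=d$, $z=d^2$ and $\epsilon\le1/d$, our radius is of order $\sigma\sqrt{d/(\epsilon n)}$. The radii from (2) and (3) are larger by factors of order at least $d^{1/4}$ and $d^{1/2}$.
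- If $\epsilon=1$, $d=r^2$ and $z=r^{3/2}$, both are larger by a factor of order at least $r^{1/4}$. So the gain is not confined to $z>d$ or to small $\epsilon$.

**Remark 2.** The condition $\mathcal R\le c$ restricts attention to radii below a constant multiple of $\sigma$. Larger radii are covered by the inclusion $\mathcal P_q(\sigma,r,R)\subset\mathcal P_q(t\sigma,r/t^2,tR)$, valid for $1\le t\le\sqrt r$. The prior radius $R$ enters only through (12), and not through the error. The initialization assumed in [27, Corollary 3.1], with the optimal robustification parameter, corresponds to $L\lesssim\log n$.

**Remark 3.** An $\epsilon$-GDP mechanism is $(\epsilon^2/2)$-zero-concentrated private in the sense of [6]. Conversely, $\rho$-zero-concentrated privacy implies $\sqrt{8\rho}$-GDP [10]. Hence $\mathcal R$ with $\epsilon=\sqrt\rho$ is also the minimax rate under that notion. We leave efficient computation for $q>2$ open. See [17] for evidence that corruption error $o(\sqrt\eta)$ is hard to attain under moment assumptions alone, even without privacy.

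## Appendix: Proofs of main results

We use the following PAC-Bayesian inequality, as in [9]. Let $s_i=s_i(u)=\langle x_i-\mu,u\rangle$, let $f:\mathbb R\to[-1,1]$ be measurable, and let $t>0$. With probability at least $1-e^{-t}$, every $\rho$ with $\mathrm{KL}(\rho\|\gamma_0)\le r/2$ satisfies
$$\frac1n\sum_{i=1}^n\rho[f(s_i)]\le\rho\big[\mathbb E(f+f^2)(s_1)\big]+\frac{r/2+t}n. \tag{13}$$
To see this, note that $e^s\le1+s+s^2$ on $[-1,1]$. Hence $\gamma_0[\exp\{\sum_if(s_i)-n\mathbb E(f+f^2)(s_1)\}]$ has expectation at most one. Now apply Markov's inequality and the Donsker–Varadhan inequality $\rho[h]\le\mathrm{KL}(\rho\|\gamma_0)+\log\gamma_0[e^h]$.

### A.1. Proof of Proposition 2.1

Let $\alpha\le1$ and $\lambda=\alpha/(32r)$. Clearly $\|D_\alpha\|\le\alpha$.

*Sensitivity.* Let $\rho,\rho'$ be the maximizers for two functions $F,F'$, with means $m,m'$. Put $\bar\rho=(\rho+\rho')/2$ and $\ell=\int|d\rho-d\rho'|$. By Pinsker's inequality,
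$$\tfrac12\mathrm{KL}(\rho\|\gamma_0)+\tfrac12\mathrm{KL}(\rho'\|\gamma_0)-\mathrm{KL}(\bar\rho\|\gamma_0)=\tfrac12\mathrm{KL}(\rho\|\bar\rho)+\tfrac12\mathrm{KL}(\rho'\|\bar\rho)\ge\ell^2/8 .$$
So $\mathcal J(\rho)\ge\mathcal J(\bar\rho)$ implies $\mathcal J(\rho)-\mathcal J(\rho')\ge(\alpha\|m-m'\|^2+\lambda\ell^2)/4$. Adding the corresponding inequality for $F'$ gives
$$\alpha\|m-m'\|^2+\lambda\ell^2\le2(\rho-\rho')[F-F']. \tag{14}$$

For neighbors, $\sup|F-F'|\le b:=2\tau/n$. Then $\alpha\|m-m'\|^2\le2b\ell-\lambda\ell^2\le b^2/\lambda$. Hence $\alpha\|m-m'\|\le b\sqrt{32r}\le12\tau\sqrt r/n$, which is (4). Continuity also follows from (14), because $\psi_\tau$ is Lipschitz and $\rho[\|u\|]$ is bounded on $\mathcal K$.

*Accuracy.* For $\|v\|\le1$, condition (1) gives
$$\gamma_v[\mathbb Es_1^2]\le2,\qquad \gamma_v[\mathbb E|s_1|^q]\le(1+\sqrt q)^q\le(3q)^{q/2}.$$
Since $\mathbb Es_1=0$, we get $|\gamma_v[\mathbb E\psi_\tau(s_1)]|\le(3q)^{q/2}\tau^{1-q}\le3q\alpha/H$.

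Apply (13) with $t=n\alpha^2/H^2\ge r$, first to $f=(\alpha/H)\psi_\tau$ and then to $f(s)=\mathbb 1(|s|>\tau/2)$. With probability at least $1-2e^{-t}$, for all $\|v\|\le1$,
$$\Big|\frac1n\sum_i\gamma_v[\psi_\tau(s_i)]\Big|\le\frac{(3q+4)\alpha}H,\qquad\frac1n\sum_i\gamma_v(|s_i|>\tau/2)\le\frac{18}{H^2}.$$
The absolute value comes from replacing $v$ by $-v$. Work on this event.

Let $\delta=\mu-\theta$ with $\|\delta\|\le\alpha$, and let $h=\langle\delta,u\rangle$, so that $\gamma_v[h^2]\le2\alpha^2$. Pointwise,
$$|\psi_\tau(s_i+h)-\psi_\tau(s_i)-h|\le|h|\,\mathbb 1(|s_i|>\tau/2)+2h^2/\tau .$$
By Cauchy–Schwarz, the average of the right side over $i$ and $u\sim\gamma_v$ is at most $6\alpha/H+4\alpha/H$. Replacing at most $n\alpha^{q/(q-1)}/H^2$ observations changes $F$ by at most $2\alpha/H$. So the function $F$ computed from $Y$ satisfies
$$|\rho[F]-\langle\delta,m(\rho)\rangle|\le(3q+16)\alpha/H\le\alpha/128\qquad\text{for all }\rho\in\mathcal K.$$

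Finally, $\mathcal J(\hat\rho)\ge\mathcal J(\gamma_{\delta/\alpha})$. Completing the square gives
$$\frac\alpha2\|m(\hat\rho)-\delta/\alpha\|^2\le\frac{2\alpha}{128}+\frac{\lambda r}2=\frac\alpha{32}.$$
That is, $\|D_\alpha(Y,\theta)-\delta\|\le\alpha/4$. □

### A.2. Proof of Proposition 2.2

Let $\alpha\le1$, $b=4\Lambda$ and $w_i=w(y_i)$. Translate so that $\theta=0$. The first-order condition for (7) is
$$\frac1n\sum_iw_iy_i^{\otimes2}=b\,(\mathbf I-U^{-1}/r). \tag{15}$$
Hence $U\succeq\mathbf I/r$, $\ \sum_iw_iy_i^{\otimes2}\preceq nb\mathbf I$, and $\|w(y)y\|\le\tau\sqrt r/2$ for all $y$.

*Sensitivity.* Replace $y_1$ by $0$, and denote the new solution and weights by $U'$ and $w_i'$. Let $e_1,\dots,e_d$ be the eigenvalues of $U^{-1/2}U'U^{-1/2}$. Put $\xi=(1-\min_le_l)_+$ and $B=nb/(r\tau^2)$. Subtract the two versions of (15), multiply by $n(U-U')/\tau^2$ and take traces:
$$\frac{w_1\,y_1^{\rm T}(U-U')y_1}{\tau^2}-\sum_{i\ge2}\frac{(w_i-w_i')^2}{w_iw_i'}=B\sum_l\frac{(1-e_l)^2}{e_l}\ge B\xi^2 .$$
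The first term is at most $\xi$, because $U-U'\preceq\xi U$. Therefore
$$\sum_{i\ge2}\frac{(w_i-w_i')^2}{w_i}\le\xi-B\xi^2\le\frac1{4B}.$$
By Cauchy–Schwarz, $\|\sum_{i\ge2}(w_i-w_i')y_i\|\le\sqrt{nb/(4B)}=\tau\sqrt r/2$. Including the term $w_1y_1$, the weighted average changes by at most $\tau\sqrt r/n$. Comparing two neighbors through this intermediate dataset gives sensitivity at most $2\tau\sqrt r/n$. Projection does not increase it.

*Accuracy.* Let $P=P_Y$, and let $Q$ attain $V_\Lambda(P,\mu)=:s\le\tau^{-2}$. Since $\|\mu\|\le\alpha\le1$, we have $Q[y^{\otimes2}]\in\mathcal C_{b/2}$. Put $W=U-\mathbf I/r\succeq0$. By (15),
$$b\operatorname{tr}W=\tau^2P[1-w]\le1+\tau^2Q[1-w].$$
On the other hand,
$$\tau^2Q[1-w]\le Q[y^{\rm T}Uy]\le\tfrac b2(\operatorname{tr}W+1).$$
Thus $\operatorname{tr}W\le2$ and $Q[1-w]\le3b/(2\tau^2)$. Now decompose
$$P[wy]-\mu=(P-Q)_+[wy]-(P-Q)_-[wy]-Q[(1-w)y].$$
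By Cauchy–Schwarz in each direction, the three terms have norms at most $\sqrt{sb}$, $\sqrt{sb/2}$ and $\sqrt3\,b/(2\tau)$. Their sum is at most $3b/\tau=\alpha/4$. The ball onto which we project contains $\mu$, so the bound also holds after projection. □

### A.3. Proof of Lemma 2.3

(i) We may assume that $p=\|\theta'-\theta\|^2$ lies in $(0,1]$. Mix an optimal $Q$ for $\theta$ with a point mass of weight $p$ at $\theta+(\theta'-\theta)/p$. The mixture has mean $\theta'$, and its second moment about $\theta$ lies in $\mathcal C_{\Lambda+1}$.

(ii) Optimal distributions $Q,Q'$ for $\theta,\theta'$ satisfy $\mathrm{TV}(Q,Q')\le s$. By Cauchy–Schwarz, the mean of the normalized measure $Q\wedge Q'$ is within $\sqrt{\Lambda s}/(1-s)$ of both $\theta$ and $\theta'$.

(iii) For the first claim, use the law of the difference of two independent draws from an optimal $Q$.

For the second, (6) gives weights $w_{ij}\in[0,1]$ with $n^{-2}\sum_{i,j}(1-w_{ij})=k_Y$ such that
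$$\frac1n\sum_iA_i\in\mathcal C_{2\Lambda},\qquad A_i=\frac1n\sum_jw_{ij}(y_i-y_j)^{\otimes2}.$$
The set $\mathcal I=\{i:\sum_jw_{ij}\ge3n/4\}$ omits at most $4k_Yn\le n/2$ indices. For $i,l\in\mathcal I$ we have $\sum_j\min(w_{ij},w_{lj})\ge n/2$. Average the inequality
$$(y_i-y_l)^{\otimes2}\preceq2(y_i-y_j)^{\otimes2}+2(y_l-y_j)^{\otimes2}$$
over $j$ with these weights. This gives $(y_i-y_l)^{\otimes2}\preceq4(A_i+A_l)$. So the empirical distribution of $(y_i)_{i\in\mathcal I}$ has covariance at most $8n^{-1}\sum_iA_i\in\mathcal C_{16\Lambda}$. Let $\mu'$ be its mean.

(iv) We use Gaussian rounding and duality, in the manner of [11, 12]. Put $y_i=x_i-\mu$ and $h^2=n/(r+z)$. We may assume $h^2\ge40$, since otherwise the bound exceeds one. Let
$$\mathcal U=\{W+\mathbf I/r:W\succeq0,\ \operatorname{tr}W\le1\}.$$
For $U\in\mathcal U$, the law $\rho_U=\mathcal N(0,U)$ satisfies $\mathrm{KL}(\rho_U\|\gamma_0)\le r/2$ and $\rho_U[\mathbb Es_1^2]\le2$. Apply (13) with $t=z$ to $\min(1,s^2/h^2)$ and to $\psi_h/h$. With probability at least $1-2e^{-z}$, for all $U\in\mathcal U$ and $\|v\|\le1$,
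$$\frac1n\sum_i\rho_U[\min(h^2,s_i^2)]\le5,\qquad\frac1n\sum_i\gamma_v[\psi_h(s_i)]\le\frac5h .$$

A standard normal variable exceeds one in absolute value with probability more than $1/4$. Hence $n^{-1}\sum_i\min(h^2,y_i^{\rm T}Uy_i)\le20$ on $\mathcal U$. By the minimax theorem, there is one vector $w\in[0,1]^n$ such that
$$\frac1n\sum_i\big\{w_i\,y_i^{\rm T}Uy_i+(1-w_i)h^2\big\}\le20\qquad\text{for all }U\in\mathcal U. \tag{16}$$

Average the inequality $w_is_i\le\psi_h(s_i)+\{w_is_i^2+(1-w_i)h^2\}/h$ over $i$ and $u\sim\gamma_v$, and use (16) with $U=v^{\otimes2}+\mathbf I/r$. This gives $\|n^{-1}\sum_iw_iy_i\|\le25/h$.

By (16), $n^{-1}\sum_iw_i\ge1-20/h^2\ge1/2$. So the distribution proportional to $\sum_iw_i\delta_{x_i}$ is within total variation $20/h^2$ of $P_X$. Its covariance lies in $\mathcal C_{40}$, and its mean is within $50/h$ of $\mu$. Part (i) completes the proof. □

### A.4. Proof of Theorem 3.5

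For small $c$, the condition $\mathcal R\le c$ forces $\alpha_0\le1$. If $\alpha_0>1$, the accuracy claim is empty and we take $\hat\mu=0$.

Otherwise let $M$ be (11) with the update (5). Its law is weakly continuous in the data by Proposition 2.1. Define
$$\omega(k)=4(H^2k/n)^{1-1/q}\quad\text{for }k\le n/H^2,\qquad\omega(k)=\infty\quad\text{otherwise}.$$
Let $\hat\mu$ be the mechanism of Theorem 3.3 with $\epsilon_0=\epsilon/6$. It is $\epsilon$-GDP by Proposition 3.4, and it does not depend on $z$ or $\eta$.

Fix $z$ and $\eta$, and put $a=\max\{\alpha_0,H\sqrt{2(r+z)/n}\}\le1$. Let $\mathcal E$ be the event that the conclusion of Proposition 2.1 holds for every $j\le T$ with $\alpha_j\ge a$. There are $O(L+\log r)$ indices with $\alpha_j>1$. Therefore
$$\mathbb P(\mathcal E^c)\le2\sum_{i\ge0}e^{-2\cdot4^i(r+z)}+O(L+\log r)\,e^{-n/H^2}\le\tfrac12e^{-z}.$$
The last step uses $n\ge(r+z)/c^2$ and $n\ge C\log L$.

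Let $k=\lceil na^{q/(q-1)}/H^2\rceil$. Since $a^{q/(q-1)}\ge a^2$, the number being rounded is at least one, and so $k\le2na^{q/(q-1)}/H^2$. We claim that $X$ is $k$-anchored at $\mu$ on $\mathcal E$.

Take any dataset $Y'$ and put $l=k+d_H(X,Y')$. If $l>n/H^2$, then (10) is trivial. Otherwise $a'=(H^2l/n)^{1-1/q}$ lies in $[a,1]$. For every $\alpha_j\ge a'$,
$$d_H(X,Y')\le l\le n\min(\alpha_j,1)^{q/(q-1)}/H^2,$$
so $Y'$ is $\alpha_j$-contracting at $\mu$. By Proposition 3.4, $\|M(Y')-\mu\|\le4a'=\omega(l)$ with probability at least $3/4$. This proves the claim.

On $\mathcal E$, the corrupted sample $Y$ is therefore $(k+\eta n)$-anchored at $\mu$. Apply Theorem 3.3 with $z+1$ in place of $z$. Outside an event of total probability at most $e^{-z}$,
$$\|\hat\mu(Y)-\mu\|\le3\,\omega\big(k+\eta n+36\sqrt z/\epsilon\big).$$
For small $c$ the argument of $\omega$ is at most $n/H^2$. The right side is then at most a constant multiple of $a+\{\eta+\sqrt z/(\epsilon n)\}^{1-1/q}\lesssim\mathcal R(z,\eta)$. □

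### A.5. Proof of Theorem 3.6

As before, assume $\alpha_0\le1$. Put $\Lambda=41$, and let $M$ be (11) with the reweighting update at level $16\Lambda$, so that $H=768\Lambda$. Define
$$k_Y=V_{2\Lambda}(P_Y^\circ,0),\qquad a_Y^2=\alpha_0^2+4H^2k_Y,\qquad N_Y=\#\{i:\|y_i\|>R+3\sqrt{\Lambda r}\},$$
and
$$G(Y,\theta)=nV_{17\Lambda}(P_Y,\theta)-17na_Y^2-(4N_Y-n)_+ .$$
Changing one entry moves $P_Y$ by at most $1/n$ in total variation, and $P_Y^\circ$ by at most $2/n$. So $G$ has sensitivity at most $\Delta=5+136H^2$. We also note a consequence of Markov's inequality, valid for any $\Lambda'\ge1$:
$$V_{\Lambda'}(P_Y,\theta)\le1/8\quad\Longrightarrow\quad P_Y\big(\|y-\theta\|>3\sqrt{\Lambda'r}\big)<1/4. \tag{17}$$

*Verification of (9).* If $a_Y>1/4$ or $N_Y\ge n/2$, then $G(Y,\cdot)\le0$ everywhere. Otherwise Lemma 2.3(iii) gives a point $\mu'$ with
$$V_{16\Lambda}(P_Y,\mu')\le4k_Y\le a_Y^2/H^2.$$
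By (17) and $N_Y<n/2$, we have $\|\mu'\|\le R+15\sqrt{\Lambda r}\le R+H\sqrt r$. Propositions 2.2 and 3.4 show that $\|M(Y)-\mu'\|\le4a_Y$ with probability at least $3/4$. On that event, Lemma 2.3(i) gives
$$V_{17\Lambda}(P_Y,M(Y))\le4k_Y+16a_Y^2\le17a_Y^2 .$$
Thus (9) holds for every dataset.

Let $\hat\mu$ be the $\epsilon$-GDP mechanism of Proposition 3.2 with $\epsilon_0=\epsilon/6$. Each round solves $T+1\lesssim L+\log(\epsilon n)$ programs of the form (7) and two of the form (6). The expected number of rounds is at most two.

*Accuracy.* Apply Lemma 2.3(iv) and Proposition 3.2, both with $z+2$ in place of $z$. With probability at least $1-e^{-z}$,
$$V_\Lambda(P_Y,\mu)\lesssim(r+z)/n+\eta\le\mathcal R^2,\qquad G(Y,\hat\mu)\lesssim\sqrt z/\epsilon .$$
For small $c$, (17) then gives $N_Y<n/4$, and Lemma 2.3(iii) gives $a_Y^2\lesssim\mathcal R^2$. Hence $V_{17\Lambda}(P_Y,\hat\mu)\lesssim\mathcal R^2$. Lemma 2.3(ii), at level $17\Lambda$, yields $\|\hat\mu-\mu\|\lesssim\mathcal R$. □

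### A.6. Proof of Theorem 3.7

The rate $\mathcal R$ is at most the sum of
$$\sqrt{\frac{r+z}n},\qquad\Big(\frac{\sqrt z}{\epsilon n}+\eta\Big)^{1-1/q},\qquad\Big(\frac{\sqrt{rd}}{\epsilon n}\Big)^{1-1/q},$$
so it suffices to prove the bound for each of these terms. We use two elementary estimates. First, $\Phi(-\sqrt z)\ge e^{-z}$ for $z\ge4$. Second, $\mathbb P(\|g\|<\sqrt m/100)\le0.02$ for $g\sim\mathcal N(0,\mathbf I_m)$, by the Chernoff bound.

*The sampling term.* Let $m=\lfloor r\rfloor$ and $x\sim\mathcal N(\mu,\mathbf I_m/q)$, embedded in $\mathbb R^d$. This distribution satisfies (1). Under the prior $\mu\sim\mathcal N(0,\mathbf I_m/(qn))$, the posterior is Gaussian with covariance $\mathbf I_m/(2qn)$. With $t=\max(\sqrt z,\sqrt m/100)$, Anderson's inequality gives
$$\mathbb P\big\{\|\tilde\mu-\mu\|\ge t/\sqrt{2qn}\big\}\ge\mathbb P(\|g\|\ge t)\ge2e^{-z}.$$
Since $n\ge(r+z)/c^2$, the prior probability of $\|\mu\|>1$ is less than $e^{-z}$. So the failure probability exceeds $e^{-z}$ for some $\mu$ with $\|\mu\|\le1\le R$.

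*The confidence and corruption term.* We use the two-point family of [4]. Let $p=\eta/2+\sqrt z/(2\epsilon n)$ and $t=p^{1-1/q}/4$. For a unit vector $e$, the distributions
$$P_0=\delta_0,\qquad P_1=(1-p)\delta_0+p\,\delta_{p^{-1/q}e/2}$$
belong to $\mathcal P$ and have means $0$ and $2te$. Suppose that $\mathbb P(\|\tilde\mu\|\ge t)\le e^{-z}\le\Phi(-\sqrt z)$ on the zero dataset, since otherwise $P_0$ proves the claim.

Under $P_1$, with probability at least $1/2$, at most $2np$ observations are nonzero. The adversary sets up to $\eta n$ of them to zero, which leaves at most $\sqrt z/\epsilon$. By iterating (8), $\mathbb P(\|\tilde\mu\|\ge t)\le1/2$ on every such dataset. So the error under $P_1$ exceeds $t$ with probability at least $1/4>e^{-z}$.

*The dimension term.* We combine a tracing argument [7] with a rare Gaussian component, as in [24], and scale the prior according to $r$. Put
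$$p=\frac{\sqrt{rd}}{10\epsilon n},\qquad c_0=\frac1{20+2\sqrt q},\qquad s=c_0\,p^{-1/q}\sqrt{r/d}.$$
Let $g,\zeta_1,\dots,\zeta_n\sim\mathcal N(0,\mathbf I_d)$ and $B_1,\dots,B_n\sim\mathrm{Bernoulli}(p)$ be independent. Set $\vartheta=g/\sqrt r$ and $x_i=sB_i(\vartheta+\zeta_i)$. Given $g$, the observations are i.i.d. with mean $\mu=c_0p^{1-1/q}g/\sqrt d$.

Suppose $\|g\|\le10\sqrt d$. Then unit projections of $x_i$ have $L_q$ norm at most $c_0(10+\sqrt q)=1/2$, and $\|x_i\|$ has $L_q$ norm at most $\sqrt r/2$. Centering at most doubles these norms, so the distribution belongs to $\mathcal P$.

Assume, for a contradiction, that $\|\tilde\mu-\mu\|<c_0p^{1-1/q}/200$ with probability at least $1-e^{-z}$ throughout $\mathcal P$. Let $f=\tilde\mu/\|\tilde\mu\|$, with $f=0$ if $\tilde\mu=0$. Outside an event of probability at most $0.01+0.02+e^{-4}<0.05$, we have $\|\tilde\mu-\mu\|\le\|\mu\|/2$, and hence $\langle f,g\rangle\ge\frac{\sqrt3}2\|g\|$. Using $\mathbb E\|g\|\ge\sqrt{2d/\pi}$ and Cauchy–Schwarz on the exceptional event,
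$$\mathbb E\langle f,g\rangle\ge\tfrac{\sqrt3}2\sqrt{2d/\pi}-2\sqrt{0.05\,d}>\sqrt d/5. \tag{18}$$

The posterior mean of $\vartheta$ is $\sum_iB_i(\vartheta+\zeta_i)/(r+\sum_iB_i)$. Equivalently, $r\vartheta-\sum_iB_i\zeta_i$ has mean zero given the data. Therefore
$$\sqrt r\,\mathbb E\langle f,g\rangle=\sum_{i=1}^n\mathbb E\big[B_i\langle f,\zeta_i\rangle\big].$$

Fix $i$, and condition on $g$, on all the $B_l$, and on $(\zeta_l)_{l\ne i}$. Let $f'$ be computed with $x_i$ replaced by zero. Then $f'$ is independent of $\zeta_i$, so $\mathbb Ee^{\epsilon\langle f',\zeta_i\rangle}\le e^{\epsilon^2/2}$. By privacy, the Kullback–Leibler divergence of $(\zeta_i,f)$ from $(\zeta_i,f')$ is at most $\epsilon^2/2$. The Donsker–Varadhan inequality now bounds the conditional expectation of $\langle f,\zeta_i\rangle$ by $\epsilon$. It follows that $\mathbb E\langle f,g\rangle\le np\epsilon/\sqrt r=\sqrt d/10$, which contradicts (18). □

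## References

[1] Agarwal, S., Kamath, G., Majid, M., Mouzakis, A., Silver, R. and Ullman, J. (2024). Private mean estimation with person-level differential privacy. arXiv:2405.20405.

[2] Alabi, D., Kothari, P.K., Tankala, P., Venkat, P. and Zhang, F. (2022). Privately estimating a Gaussian: Efficient, robust and optimal. arXiv:2212.08018.

[3] Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. arXiv:2302.01855.

[4] Barber, R.F. and Duchi, J.C. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

[5] Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. In *Advances in Neural Information Processing Systems* **33**.

[6] Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography* 635–658.

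[7] Cai, T.T., Wang, Y. and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.* **49** 2825–2850.

[8] Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

[9] Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[10] Chen, Y.-W., Pandey, A. and Awan, J. (2026). Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218.

[11] Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* **50** 511–536.

[12] Diakonikolas, I., Kane, D.M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. In *Advances in Neural Information Processing Systems* **33**.

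[13] Dong, J., Roth, A. and Su, W.J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. Ser. B* **84** 3–54.

[14] Georgiev, K. and Hopkins, S.B. (2022). Privacy induces robustness: Information-computation gaps and sparse mean estimation. In *Advances in Neural Information Processing Systems* **35**.

[15] Hopkins, S.B., Kamath, G. and Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In *STOC '22* 1406–1417.

[16] Hopkins, S.B., Kamath, G., Majid, M. and Narayanan, S. (2022). Robustness implies privacy in statistical estimation. arXiv:2212.05015.

[17] Hopkins, S.B. and Li, J. (2019). How hard is robust mean estimation? In *Conference on Learning Theory*.

[18] Kamath, G., Singhal, V. and Ullman, J. (2020). Private mean estimation of heavy-tailed distributions. In *Conference on Learning Theory* 2204–2235.

[19] Kothari, P.K., Manurangsi, P. and Velingker, A. (2021). Private robust estimation by stabilizing convex relaxations. arXiv:2112.03548.

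[20] Liu, J. and Talwar, K. (2019). Private selection from private candidates. In *STOC '19*.

[21] Liu, X., Kong, W. and Oh, S. (2021). Differential privacy and robust statistics in high dimensions. arXiv:2111.06578.

[22] Lowy, A. (2026). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

[23] Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47** 783–794.

[24] Narayanan, S. (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

[25] Papernot, N. and Steinke, T. (2021). Hyperparameter tuning with Renyi differential privacy. arXiv:2110.03620.

[26] Ramsay, K. (2026). Computationally tractable robust differentially private mean estimation. arXiv:2606.12654.

[27] Yu, M., Ren, Z. and Zhou, W.-X. (2024). Gaussian differentially private robust mean estimation and inference. *Bernoulli* **30** 3059–3088.

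[28] Zhao, P., Wu, J., Liu, Z., Wang, C., Fan, R. and Li, Q. (2024). Differential private stochastic optimization with heavy-tailed data: Towards optimal rates. arXiv:2408.09891.

[29] Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* **50** 2256–2283.
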